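\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Rad}{Rad}

\title[An exponential law of robustness]{An exponential law of robustness for two-layer networks with arbitrary weights, in the worst case and on average}
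\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bubeck, Li and Nagaraj conjectured that a two-layer network with $m$ neurons needs Lipschitz constant of order $\sqrt{n/m}$ to fit $n$ noisy labels in dimension $d$. Shmalo proved this up to a logarithm, for piecewise-linear activations and arbitrary weights. We strengthen both the rate and the quantity that it bounds.

Below width $n/d$ the law is exponential. If the activation has $K$ pieces and $\rho=\eps^2n/((m+1)(d+K))$ exceeds a constant, then fitting $\eps$ below the noise floor forces
\[
\Lip(f)\ge\sqrt d\,e^{c\rho}.
\]
ReLU networks attain this bound, up to the constant in the exponent, for small fixed $\eps$, polynomial width and $n\le c\,md\log m$. Once $\rho\ge C\log\log n$, the same bound holds for the root-mean-square gradient at a fresh input.

For wide networks no mean-square law is possible. There we prove, for every Lipschitz activation, that either $\Lip(f)>e^{nd}$ or $\|\nabla f\|_{L^p}\ge c\eps\sqrt{n/(m\log d)}$ with $p\asymp md\log(nd)/(\eps n)$. For fixed $\eps$ this exponent $p$ is optimal up to logarithms.
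\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

How steep must a small network be in order to fit noise? Bubeck, Li and Nagaraj \cite{BLN} asked this for two-layer networks. We include an affine term and work with the class
\[
\NN_m=\Bigl\{f(x)=\sum_{k=1}^ma_k\,\psi(\inn{w_k}x+b_k)+\inn vx+c\ :\ a_k,b_k,c\in\R,\ w_k,v\in\R^d\Bigr\},
\]
whose weights may be of any size.

\begin{conjecture}[Bubeck--Li--Nagaraj \cite{BLN}]\label{conj:bln}
Let $\psi$ be Lipschitz, and give $n$ independent uniform points of $\Sd$ independent random signs. With high probability, every $f\in\NN_m$ that interpolates these data has $\Lip_{\Sd}(f)\ge c\sqrt{n/m}$.
\end{conjecture}

Bubeck and Sellke \cite{BS} obtained this rate up to logarithms when the weights are polynomially bounded, and later work relaxed their assumptions on the data \cite{WHZ,Pet1,Pet2}. The closest result to ours is due to Shmalo \cite[Theorem~1.2]{Shm}, who removed the bound on the weights. For a piecewise-linear $\psi$ with $K$ pieces, he showed that fitting $\eps$ below the noise floor forces
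\begin{equation}\label{eq:shm}
\Lip(f)\ge c\,\eps\sqrt{\frac{n}{\bar m\log(C\bar mnd/\eps)}},\qquad\bar m=(K-1)m+1 .
\end{equation}
Lower bounds on the gradient at a \emph{typical} input are known for random-feature and neural-tangent models \cite{Doh,BKM}, whose features are fixed before the data are seen.

This paper strengthens \eqref{eq:shm} in two respects. The first is the rate. As $m$ falls below $n/d$, the square root gives way to $\sqrt d\exp(\Theta(n/md))$, and we prove both the lower and the upper bound. At $n=c\,md\log m$, where ReLU networks can still fit, \eqref{eq:shm} gives at most $\sqrt d$ and Conjecture~\ref{conj:bln} predicts $\sqrt{d\log m}$. The truth is $\sqrt d\,m^{\Theta(1)}$. The entropy estimate of \cite[Proposition~4.1]{Shm} does yield an exponential, but divided by $\bar md/\eps$, so it says nothing until $n\gtrsim\bar md\log(\bar md)$. The work lies in replacing that prefactor by $\sqrt d$.

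The second is the notion of robustness. A large Lipschitz constant may come from a region that no test point ever visits. We bound moments of the gradient under the input distribution, and we determine up to logarithms which moment must be large at a given width.

\subsection{Standing notation and conventions}
\begin{itemize}
\item The data $(x_i,y_i)_{i\le n}$ are i.i.d., with $y_i\in[-1,1]$ and $\sigma^2:=\EE\operatorname{Var}(y\mid x)>0$. Unless stated otherwise, $x_i$ has the uniform law $\mu$ on $\Sd$, $d\ge3$. \emph{Pure noise} means uniform signs $y_i$ independent of the $x_i$.
\item We fix $\eps\in(0,\sigma^2]$ and $\delta\in(0,1)$. A function \emph{fits} if $\frac1n\sum_i(f(x_i)-y_i)^2\le\sigma^2-\eps$.
\item $\Lip(f)$ is the Euclidean Lipschitz constant on $\Sd$, $\nabla$ is the tangential gradient, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. Thus $\|\nabla f\|_2\le\|\nabla f\|_p\le\Lip(f)$ for $p\ge2$.
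\item $\EE_n$ is the sample average, and $|h|_n:=\EE_n\min(1,\|h\|)$ for scalar or vector $h$. This quantity is subadditive. The map $\clip$ projects $\R$ onto $[-1,1]$.
\item $\Rad(\FF):=\EE\sup_{f\in\FF}\frac1n\sum_i\xi_if(x_i)$, with independent signs $\xi_i$. Our classes are separable, so all suprema are measurable.
\item $M:=m+1$. If $\psi$ is continuous and piecewise linear with $K$ pieces, $N:=M(d+K)$.
\item $c,C$ are positive absolute constants that may change between lines. The constant $c_0$ is small, and $C_0$ is large and chosen after $c_0$.
\end{itemize}
We use symmetrization, the contraction principle, Dudley's integral, and the Hoeffding and bounded-differences inequalities in their usual forms \cite{LT,Ver}. All the lower bounds assume
\begin{equation}\label{eq:n}
n\ge C_0\eps^{-2}\log(8/\delta).
\end{equation}

\subsection{The result}

\begin{theorem}[Exponential law]\label{thm:main}
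Let $\psi$ be continuous and piecewise linear with $K$ pieces, assume \eqref{eq:n}, and put
\[
\rho:=\frac{\eps^2n}{(m+1)(d+K)} .
\]
With probability at least $1-\delta$, every $f\in\NN_m$ that fits, with arbitrary weights, satisfies
\begin{itemize}
\item[(i)] $\Lip(f)\ge\sqrt d\,e^{c_0\rho}$, if $\rho\ge C_0$;
\item[(ii)] $\|\nabla f\|_2\ge\sqrt d\,e^{c_0\rho}$, if $\rho\ge C_0\log\log n$.
\end{itemize}
\end{theorem}

For $K\ge2$, the right side of \eqref{eq:shm} is at most $C\sqrt{\rho d/\log n}$. Note also that $K$ is now added to $d$, so activations with up to $d$ pieces obey the same law as ReLU.

\begin{corollary}[Gaussian data]\label{cor:gauss}
Theorem~\ref{thm:main} also holds for $x_i\sim N(0,I_d/d)$ when $d\ge C_0\log(e/\eps)$. The Lipschitz constant is then taken on the ball of radius $2$, and $\|\nabla f\|_2$ is the Gaussian $L^2$ norm of the full gradient.
\end{corollary}

\begin{corollary}[Any activation]\label{cor:any}
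Let $\psi$ be Lipschitz, assume \eqref{eq:n}, and let $\rho':=\eps^2n/(Md)\ge C_0$. With probability at least $1-\delta$, every $f\in\NN_m$ that fits has $\Lip(f)\ge\sqrt d\,\min\{e^{c_0\rho'},\,c_0\eps d^{1/13}\}$.
\end{corollary}

\begin{theorem}[Gradient law at large width]\label{thm:wide}
Let $\psi$ be Lipschitz, assume \eqref{eq:n} and $n\le Md\log d$, and put $p:=C_0Md\log(nd)/(\eps n)$. With probability at least $1-\delta$, every $f\in\NN_m$ that fits satisfies
\[
\Lip(f)>e^{nd}\qquad\text{or}\qquad\|\nabla f\|_p\ge c_0\eps\sqrt{\frac n{M\log d}} .
\]
\end{theorem}

\subsection{Guide to the results}
All proofs are in Appendix~\ref{app}.
\begin{itemize}
\item \ref{lem:poly}: harmonic truncations of a network depend polynomially on few parameters.
\item \ref{lem:thin}, \ref{lem:tensor}: two bounds on the number of exceptional sample points.
\item \ref{thm:core}: a class close to a small polynomial family cannot fit.
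\item \ref{prop:energy}: approximation from the mean-square gradient.
\item \ref{lem:heat}--\ref{cor:all}: approximation from the Lipschitz constant, without the double logarithm.
\item \ref{lem:jackson}, \ref{prop:wide}: the estimate for wide networks.
\item \ref{thm:upper}, \ref{prop:p}: sharpness of the exponential rate and of the exponent $p$.
\end{itemize}

\subsection{The idea of the proof}
Suppose the gradient of $f$ has size $\omega\sqrt d$. Then $f$ is close in $L^2(\mu)$ to its harmonic truncation at a degree $D$ that is polynomial in $\omega/\eps$ and independent of $m$ and $d$. The truncations form a polynomial family of degree $O(D)$ in $O(N)$ parameters. Whatever the weights, such a family has capacity $O(N\log D)$. For fixed $\eps$, fitting therefore requires $n\lesssim N\log\omega$, which is the exponential law.

The difficulty is that $f$ is chosen after the data, so its high frequencies could concentrate on the sample. We rule this out in two ways. The first groups the frequencies into $\log\log n$ bands and shows that each band is large at only $O(N)$ sample points beyond a negligible fraction. The second writes each band as an integral of directional derivatives, and gains a factor that is summable over the bands.

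\section{The polynomial form}\label{sec:poly}

Let $\RR$ be the class of functions $\sum_{j\le M}g_j(\inn{u_j}x)$ on $\Sd$, with unit vectors $u_j$ and Lipschitz profiles $g_j$. Let $\RR^K$ be the subclass whose profiles are piecewise linear with at most $K$ pieces. On the sphere $\NN_m\subset\RR$, and $\NN_m\subset\RR^K$ if $\psi$ has $K$ pieces.

We recall three facts about the expansion $f=\sum_\ell f_\ell$ in spherical harmonics \cite{AH}. First, $\|\nabla f\|_2^2=\sum_\ell\lambda_\ell\|f_\ell\|_2^2$, where $\lambda_\ell=\ell(\ell+d-2)$. Second, a scalar or vector polynomial $h$ of degree at most $D$ satisfies
\begin{equation}\label{eq:nik}
\|h\|_\infty^2\le\tbinom{D+d}d\|h\|_2^2 .
\end{equation}
Third, let $\nu$ be the law of one coordinate under $\mu$, and let $Z_\ell$ be its orthogonal polynomials, normalized by $Z_\ell(1)=1$. By the Funk--Hecke formula, the degree-$\ell$ component of $g(\inn ux)$ is $c_{d,\ell}(\int gZ_\ell\,d\nu)Z_\ell(\inn ux)$. A \emph{multiplier of degree $D$} is a map $Tf=\sum_{\ell\le D}t_\ell f_\ell$ with fixed real $t_\ell$. For $f\in\RR$ it follows that
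\begin{equation}\label{eq:form}
Tf(x)=\sum_{j\le M}\sum_{\ell\le D}a_{j\ell}\,Z_\ell(\inn{u_j}x).
\end{equation}

A class of scalar or vector functions is a \emph{$(W,\Delta)$-family} if it is contained in $\{G(\cdot;\theta):\theta\in\R^W\}$, where $G(x;\cdot)$ is a polynomial of degree at most $\Delta$ for each $x$.

\begin{lemma}[Polynomial form]\label{lem:poly}
Let $T$ be a multiplier of degree $D\ge1$. Then $\{(Tf,\nabla Tf):f\in\RR\}$ is an $(M(d+D+1),D+1)$-family, and $\{Tf:f\in\RR^K\}$ is a $(5N,3D)$-family.
\end{lemma}

By Warren's theorem \cite{War,PR}, any $q\ge W$ polynomials of degree at most $\Delta$ in $W$ real variables realize at most $(8e\Delta q/W)^W$ patterns in $\{-,0,+\}^q$. So the subgraphs of a scalar $(W,\Delta)$-family have VC dimension at most $CW\log(2\Delta)$. By Haussler's bound \cite{Hau}, for every probability measure $Q$ and $\beta\in(0,1)$, the classes $\{\clip G\}$ and $\{\mathbf 1_{G>0}\}$ then have $\beta$-nets in $L^1(Q)$ of log-cardinality at most
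\begin{equation}\label{eq:cover}
CW\log(2\Delta)\log(e/\beta).
\end{equation}
The idea of projecting ridge sums onto polynomials and counting sign patterns is Maiorov's \cite{Mai}, who used it for lower bounds in approximation theory.

\section{Exceptional sample points}\label{sec:exc}

The first bound uses double sampling with a much larger second sample, as in \cite{KPW}.

\begin{lemma}[Thin sets]\label{lem:thin}
Let $\alpha\le1/100$, and let $\mathcal A$ be a class of sets of measure at most $\alpha$. Suppose $\mathcal A$ has at most $(\alpha^{-6}q/W)^W$ traces on any $q\ge W$ points. Then
\[
\EE\sup_{A\in\mathcal A}\EE_n\mathbf 1_A\le C\bigl(W/n+\sqrt\alpha\bigr).
\]
\end{lemma}

The second can give far fewer points than there are parameters. It is an $L^2$ relative of the dimension count for zero patterns in \cite{RBG}.

\begin{lemma}[Tensor powers]\label{lem:tensor}
Let $\mathcal H$ be a class of continuous scalar or vector functions, and let $s\ge1$. Suppose the functions $h(x_1)\otimes\dots\otimes h(x_s)$, $h\in\mathcal H$, span a space of dimension at most $\mathfrak d$. Then for $\lambda>0$,
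\[
\PP\bigl(\exists h\in\mathcal H:\ \|h(x_i)\|>\lambda\|h\|_2\text{ for at least $s$ indices }i\bigr)\le(en/s)^s\lambda^{-2s}\,\mathfrak d .
\]
For a $(W,\Delta)$-family one may take $\mathfrak d=\binom{W+\Delta s}W$.
\end{lemma}

\section{The probabilistic core}\label{sec:core}

The next statement holds for any law of the covariates. Its proof starts from the noise decomposition of \cite{BS} and keeps the quadratic term.

\begin{theorem}[No fit near a small family]\label{thm:core}
There is an absolute $c_1>0$ with the following property. Let $f\mapsto G_f$ map a class $\FF$ into a scalar $(W,\Delta)$-family, and suppose that
\[
\EE\sup_{f\in\FF}|f-G_f|_n\le\frac\eps{100},\qquad W\log(2\Delta)\log(e/\eps)\le c_1\eps n .
\]
Then, with probability at least $1-3e^{-c\eps^2n}$, no member of $\FF$ fits.
\end{theorem}

\section{Approximation from the mean-square gradient}\label{sec:energy}

Write $f_{\le D}=\sum_{\ell\le D}f_\ell$.

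\begin{proposition}\label{prop:energy}
Let $n\ge\max(N,16)$, $\omega\ge1$, $\eta\in(0,\frac12]$ and $D=\lceil(2\omega/\eta)^8\rceil$. Then
\[
\EE\sup\bigl\{|f-f_{\le D}|_n:\ f\in\RR^K,\ \|\nabla f\|_2\le\omega\sqrt d\bigr\}\le C\Bigl(\eta+\frac{N\log\log n}n\Bigr).
\]
\end{proposition}

\section{Removing the double logarithm}\label{sec:lip}

Given $x\in\Sd$, let $v$ be a uniform unit tangent vector at $x$. Put $x^\theta=x\cos\theta+v\sin\theta$ and $v^\theta=\frac d{d\theta}x^\theta$. If $x\sim\mu$, then $(x^\theta,v^\theta)$ has the law of $(x,v)$ for each $\theta$. An independent random angle $\Theta\in[0,\pi]$ defines an averaging operator $A_\Theta h(x)=\EE_{\Theta,v}h(x^\Theta)$, and
\begin{equation}\label{eq:geo}
h(x)-A_\Theta h(x)=-\EE_{\Theta,v}\int_0^\Theta\inn{\nabla h(x^\theta)}{v^\theta}\,d\theta .
\end{equation}
This holds everywhere for smooth $h$ and almost everywhere for Lipschitz $h$. It is the spherical form of the rotation argument of Maurey and Pisier \cite{Pis}.

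The map $h\mapsto\int h\,d\mu$ is such an operator. So is the heat semigroup $Q_\tau f=\sum_\ell e^{-\tau\lambda_\ell/d}f_\ell$. For the latter, testing on linear functions gives $\EE(1-\cos\Theta)\le\tau$, so $\EE\Theta\le C\sqrt\tau$. Since the sphere has nonnegative curvature, $\|\nabla Q_\tau f\|_\infty\le\Lip(f)$ \cite{BGL}. In this section
\[
\tau\in(0,1],\qquad\FF_1:=\{f\in\RR:\Lip(f)\le1\},\qquad\Lambda:=\log(e+Md/n).
\]

\begin{lemma}[Truncating the heat flow]\label{lem:heat}
For an integer $D\ge1$ put $S_Df=Q_\tau f-(Q_\tau f)_{\le D}$. Then:
\begin{itemize}
\item[(i)] $\EE\sup_{f\in\FF_1}\bigl|(\sqrt d\,S_Df,\nabla S_Df)\bigr|_n\le C(1+Md/n)/(\tau^2D)$;
\item[(ii)] if $\beta\in(0,1)$ and $D\ge Cd\tau^{-1/2}\log(e/\tau\beta)$, then $\|\nabla S_Df\|_\infty\le\beta$ for all $f\in\FF_1$.
\end{itemize}
\end{lemma}

\begin{lemma}[Gradient process]\label{lem:grad}
Let $v_i$ be conditionally independent uniform unit tangent vectors at the $x_i$. Then
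\[
\Gamma(\tau):=\EE\sup_{f\in\FF_1}\frac1n\sum_i\inn{\nabla Q_\tau f(x_i)}{v_i}\le C\tau^{-1/3}\sqrt{M\Lambda/n}.
\]
Consequently, with $f$ ranging over $\FF_1$,
\begin{equation}\label{eq:rad}
\Rad\{f-Q_\tau f\}\le C\tau^{1/6}\sqrt{M\Lambda/n},\qquad\Rad\{f-f_0\}\le C\sqrt{M\Lambda/n}.
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:lip}
Let $n\ge Md$, $\omega\ge1$ and $\eta\in(0,\frac12]$. There is a multiplier $T$ of degree $\lceil(\omega/\eta)^{13}\rceil$ such that
\[
\EE\sup\bigl\{|f-Tf|_n:\ f\in\RR,\ \Lip(f)\le\omega\sqrt d\bigr\}\le C\eta .
\]
\end{proposition}

As a by-product, \eqref{eq:rad} improves \eqref{eq:shm} on the sphere with no condition on the width.

\begin{corollary}\label{cor:all}
Let $\psi$ be Lipschitz and assume \eqref{eq:n}. With probability at least $1-\delta$, every $f\in\NN_m$ that fits has $\Lip(f)\ge c_0\eps\sqrt{n/(M\Lambda)}$.
\end{corollary}

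\section{General activations at large width}\label{sec:wide}

When $n\ll md$, Lemma~\ref{lem:thin} allows every sample point to be exceptional. We apply Lemma~\ref{lem:tensor} to high powers of polynomial approximants instead. These must be accurate in $L^p$, so we use a positive kernel of the kind introduced by Newman and Shapiro \cite{NS}.

\begin{lemma}[Positive kernel]\label{lem:jackson}
For each integer $D\ge4d$ there is a multiplier $J_D$ of degree $D$ such that, for Lipschitz $f$ and $q\ge2$,
\[
\|f-J_Df\|_\infty\le C\frac dD\Lip(f),\qquad\|f-J_Df\|_q\le C\frac dD\sqrt{\frac qd}\,\|\nabla f\|_q .
\]
Moreover $\|f-f_0\|_q\le C\sqrt{q/d}\,\|\nabla f\|_q$.
\end{lemma}

\begin{proposition}\label{prop:wide}
Let $n\le Md\log d$ and $p\ge4$. Let $\FF$ consist of the $f\in\RR$ with $\Lip(f)\le e^{nd}$ and $\|\nabla f\|_p\le L$. Then
\[
\EE\sup_{f\in\FF}|f-f_0|_n\le C\Bigl(L\sqrt{\frac{M\log d}n}+\frac{Md\log(nd)}{pn}+\frac1n\Bigr).
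\]
\end{proposition}

\section{Sharpness and scope}\label{sec:scope}

\paragraph{The exponential rate.} Networks built from thin slabs, a device that goes back to Baum \cite{Baum}, match Theorem~\ref{thm:main}.

\begin{theorem}[Matching upper bound]\label{thm:upper}
There is an absolute $\eps_0>0$, and for each $A\ge1$ there are $c_A,C_A>0$, such that the following holds for pure noise. If $m\le d^A$ and $md\le n\le c_Amd\log m$, then with probability at least $1-C/n$ some ReLU network $f\in\NN_m$ satisfies
\[
\frac1n\sum_i(f(x_i)-y_i)^2\le1-\eps_0,\qquad\Lip_{\R^d}(f)\le C_A\sqrt d\,e^{48n/(md)} .
\]
\end{theorem}

Thus, for $\eps=\eps_0$ and $m\le d^A$, the least Lipschitz constant of a fitting ReLU network is $\sqrt d\exp(\Theta(n/md))$ whenever $n/(md)$ lies between a large constant and $c_A\log m$. The same formula gives the least value of $\|\nabla f\|_2$ once $n/(md)\ge C\log\log n$. Little lies beyond this range: ReLU networks of width $m$ have pseudo-dimension $O(md\log(md))$ \cite{BHLM}, so with high probability none fits when $n\ge Cmd\log(md)$.

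\paragraph{The exponent $p$.} The interpolant of \cite[Theorem~1]{BLN} shows that Theorem~\ref{thm:wide} fails for much smaller $p$.

\begin{proposition}\label{prop:p}
Consider pure noise with $\max\{4,C(n/d)\log n\}\le m\le n$. With probability at least $1-1/n$, some ReLU network $f\in\NN_m$ interpolates the data and satisfies $\Lip(f)\le5n$ and $\|\nabla f\|_p\le5n\,e^{-md/(48np)}$ for all $p\ge1$.
\end{proposition}

For $p\le md/(100n\log n)$ this norm is at most $5/n$. So for fixed $\eps$ the exponent in Theorem~\ref{thm:wide} is optimal up to a factor $C\log^2(nd)$, and no mean-square law extends to widths $m\ge C(n/d)\log n$.

\paragraph{What is not proved.} We do not know whether the condition $\rho\ge C_0\log\log n$ in Theorem~\ref{thm:main}(ii), or the alternative $\Lip(f)>e^{nd}$ in Theorem~\ref{thm:wide}, can be dropped. For $m\gg n/d$ our bounds keep a logarithm, so they do not give Conjecture~\ref{conj:bln} there. Theorem~\ref{thm:upper} produces a fit below the noise floor, not an interpolant, and the dependence on $\eps$ has not been optimized.

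\appendix
\section{Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:intro}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\omega=e^{c_0\rho}$ and $\eta=c\eps$ with $c$ small. Note that $n\ge N\ge Md$. For (i), let $\FF=\{f\in\RR^K:\Lip(f)\le\omega\sqrt d\}$ and take $G_f=Tf$ from Proposition~\ref{prop:lip}. For (ii), let $\FF=\{f\in\RR^K:\|\nabla f\|_2\le\omega\sqrt d\}$ and take $G_f=f_{\le D}$ from Proposition~\ref{prop:energy}; here $N\log\log n/n\le\eps^2/C_0$. In both cases $\EE\sup_\FF|f-G_f|_n\le\eps/100$.

By Lemma~\ref{lem:poly}, the $G_f$ form a $(5N,3D)$-family with $D\le(C\omega/\eps)^C$. Since $\eps\log^2(e/\eps)\le2$,
\begin{equation}\label{eq:budget}
5N\log(6D)\log(e/\eps)\le\frac{CN}\eps(c_0\rho+1)\le c_1\frac{N\rho}\eps=c_1\eps n
\end{equation}
when $c_0$ is small and $\rho\ge C_0$. By Theorem~\ref{thm:core} and \eqref{eq:n}, no member of $\FF$ fits, except with probability $\delta$. When (ii) applies it implies (i), so one event suffices.
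\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
\emph{Step 1 (comparison of measures).} Let $\gamma=N(0,I_d/d)$. Let $\gamma'$ be the image of the uniform law on $\mathbb S^{4d-1}$ under $\pi(\theta)=2(\theta_1,\dots,\theta_d)$. Its density is proportional to $(1-s/4)^{3d/2-1}$, where $s=\|x\|^2<4$. The ratio $r(s)$ of the density of $\gamma$ to that of $\gamma'$ satisfies
\[
(\log r)'(s)=\frac{d(s-1)-2}{2(4-s)} .
\]
For $2\le t\le\sqrt d$, the oscillation of $\log r$ on $I_t=\{|s-1|\le t/\sqrt d\}$ is therefore at most $t^2/2+1$. Under both laws $s$ has mean $1$ and variance at most $2/d$, so both give $I_t$ mass at least $\frac12$. Hence $|\log r|\le t^2/2+2$ on $I_t$. The minimum of $r$ is at $s=1+2/d\in I_2$, so $\gamma'\le C\gamma$.

Since $\gamma(I_t^c)\le2e^{-t^2/8}$, the choice $t^2=8\log(400/\eps)$ gives $\gamma(I_t^c)\le\eps/200$. The conditional law $\gamma''=\gamma(\cdot\mid I_t)$ satisfies $\gamma''\le A\gamma'$ with $A=C\eps^{-4}$.

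\emph{Step 2 (transfer).} Let $\omega=e^{c_0\rho}$, and suppose the Lipschitz constant or the gradient norm of $f$ is at most $\omega\sqrt d$. Then $F=f\circ\pi$ lies in the class $\RR^K$ on $\mathbb S^{4d-1}$ and obeys the corresponding bound $C\omega\sqrt{4d}$. Take the multiplier $T$ of Proposition~\ref{prop:lip} or~\ref{prop:energy} with $\eta=c\eps/A$. By \eqref{eq:form}, $TF=G_f\circ\pi$ for a polynomial $G_f$ on $\R^d$. The $G_f$ form a $(20N,3D)$-family with $D\le(C\omega/\eps)^C$.

Write $\gamma'$ as a mixture that gives weight $1/A$ to $\gamma''$. Among $n'=\lceil2An\rceil\le n^4$ draws from $\gamma'$, at least $n$ come from $\gamma''$ with probability at least $\frac12$. The summands being nonnegative,
\[
\EE_\gamma\sup|f-G_f|_n\le\frac\eps{200}+\EE_{\gamma''}\sup|f-G_f|_n\le\frac\eps{200}+\frac{2n'}n\,\EE_{\gamma'}\sup|f-G_f|_{n'} .
\]
The last term is at most $CA\eta$ in case (i), and at most $C(A\eta+N\log\log n/n)$ in case (ii). Both are at most $\eps/200$. Now \eqref{eq:budget}, with larger constants, and Theorem~\ref{thm:core} apply.
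\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Let $\omega$ be the stated minimum. If $\omega<1$, Corollary~\ref{cor:all} already gives $\Lip(f)\ge\sqrt d$. Otherwise, for $c_0$ small, the multiplier of Proposition~\ref{prop:lip} with $\eta=c\eps$ has degree $D\le d$. Then $\{Tf:f\in\RR\}$ is a $(5Md,3D)$-family, and the proof of Theorem~\ref{thm:main}(i) applies with $Md$ in place of $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
We have $p\ge C_0\ge4$. With $L=c_0\eps\sqrt{n/(M\log d)}$, Proposition~\ref{prop:wide} gives $\EE\sup_\FF|f-f_0|_n\le\eps/100$. The constant functions form a $(1,1)$-family, so Theorem~\ref{thm:core} applies by \eqref{eq:n}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:poly}}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Take the $a_{j\ell}$ and $u_j$ in \eqref{eq:form} as parameters. The tangential gradient of $Z_\ell(\inn ux)$ is $Z_\ell'(\inn ux)(u-\inn uxx)$, which has degree at most $\ell$ in $u$. This proves the first claim, and also the second when $D\le d$.

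Let $D\ge d$. A profile with at most $K$ pieces equals $a_k+b_ks$ on $[\cos\phi_k,\cos\phi_{k-1}]$, where $0=\phi_0\le\dots\le\phi_K=\pi$. Then $\int gZ_\ell\,d\nu$ is a constant multiple of
\[
\sum_{k\le K}\int_{\phi_{k-1}}^{\phi_k}(a_k+b_k\cos\phi)\,Z_\ell(\cos\phi)\sin^{d-2}\phi\,d\phi .
\]
Each integrand is a trigonometric polynomial of degree at most $\ell+d-1$. Its primitive is another such polynomial plus a multiple of $\phi$. So the sum is a polynomial of degree at most $\ell+d$ in the $5K$ quantities $a_k,b_k,\phi_k,\cos\phi_k,\sin\phi_k$, which we treat as free parameters. Together with the $u_j$, this gives $M(d+5K)\le5N$ parameters and degree at most $2D+d\le3D$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:exc}}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Fix an integer $s\ge\max(56W,9n\sqrt\alpha)$, and extend the sample to $q=\lceil s/\alpha\rceil\ge n$ independent points. Suppose some $A$ contains at least $s$ of the first $n$. By Markov's inequality, with conditional probability at least $\frac12$ it contains at most $2s$ of the others.

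Now fix the $q$ points and order them at random. A trace of size $k$ can behave in this way only if at least $j=\max(s,k-2s)\ge k/3$ of its points are among the first $n$. That has probability at most
\[
\tbinom kj(n/q)^j\le(3en\alpha/s)^j\le\alpha^{s/2}.
\]
The number of traces is at most $\alpha^{-7W}(2s/W)^W\le\alpha^{-7W}e^s\le\alpha^{-3s/8}$. Hence $\PP(\sup_An\EE_n\mathbf 1_A\ge s)\le2\alpha^{s/8}$. Summing over $s$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
Let $(e_k)$ be an orthonormal basis of the span in $L^2(\mu^{\otimes s})$. By Cauchy--Schwarz, every $h\in\mathcal H$ satisfies
\[
\prod_{i\le s}\|h(x_i)\|^2\le\|h\|_2^{2s}\sum_k\|e_k(x_1,\dots,x_s)\|^2 .
\]
The last sum does not depend on $h$ and has mean at most $\mathfrak d$. Apply Markov's inequality and take a union over the $\binom ns\le(en/s)^s$ index sets. For a $(W,\Delta)$-family, the tensor product is a polynomial of degree at most $\Delta s$ in the parameters. It therefore lies in the span of its $\binom{W+\Delta s}W$ coefficient functions.
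\end{proof}

\subsection{Proofs for Section~\ref{sec:core}}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Put $g(x)=\EE[y\mid x]$ and $z_i=y_i-g(x_i)$. By bounded differences and Hoeffding's inequality, outside an event of probability $2e^{-c\eps^2n}$,
\[
\sup_\FF|f-G_f|_n\le\eps/50,\qquad\EE_nz^2\ge\sigma^2-\eps/4 .
\]
Given the $x_i$, choose an $(\eps/50)$-net of $\{\clip G_f\}$ in the empirical $L^1$ norm. By \eqref{eq:cover} it has at most $e^{\eps n/8}$ elements if $c_1$ is small.

If $f$ fits, so does $\clip f$, and some net element $\varphi$ has $\EE_n|\clip f-\varphi|\le3\eps/50$. The squared loss is $4$-Lipschitz on $[-1,1]$, so $\EE_n(\varphi-y)^2\le\sigma^2-3\eps/4$. With $h_i=\varphi(x_i)-g(x_i)$, this gives
\[
\sum_i\bigl(z_ih_i-\tfrac12h_i^2\bigr)=\frac12\sum_i\bigl(z_i^2-(\varphi(x_i)-y_i)^2\bigr)\ge\frac{\eps n}4 .
\]
Given the $x_i$, the $z_i$ are independent and centered, and each lies in an interval of length $2$. Hoeffding's lemma gives $\EE\,e^{z_ih_i-h_i^2/2}\le1$. So the last display has probability at most $e^{-\eps n/4}$ for each $\varphi$, and a union bound over the net finishes the proof.
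\end{proof}

\subsection{Proofs for Section~\ref{sec:energy}}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
\emph{Step 1 (bands).} Put $D_j=D^{2^j}$, and let $J$ be the first index with $D_J\ge n$. Then $J+1\le C\log\log n$. Write $f-f_{\le D}=\sum_{j=0}^Jh_j$, where
\[
h_j=f_{\le D_{j+1}}-f_{\le D_j}\quad(j<J),\qquad h_J=f-f_{\le D_J}.
\]
Since $\lambda_\ell\ge D_jd$ for $\ell>D_j$, we have $\|h_j\|_2^2\le\omega^2/D_j\le D_j^{-3/4}$. So the set $A_j(f)=\{|h_j|>D_j^{-1/8}\}$ has measure at most $\alpha_j:=D_j^{-1/2}\le1/256$.

\emph{Step 2 (traces).} For $j<J$, the trace of $A_j(f)$ on $q$ points is determined by the signs of $2q$ polynomials of degree at most $3D_j^2$ in $5N$ variables (Lemma~\ref{lem:poly}). There are at most $(48eD_j^2q/5N)^{5N}$ traces, and $48eD_j^2\le\alpha_j^{-6}$.

For $j=J$, use the parametrization by breakpoints from the proof of Lemma~\ref{lem:poly}, which applies because $D_J\ge d$. The piece of each profile that is active at each point is determined by the signs of at most $MKq\le nq$ linear forms $\inn ux-\cos\phi_k$ in the parameters. Once these signs are fixed, the values of $f$ are quadratic in the parameters, so those of $h_J$ have degree at most $3D_J$. The number of traces is thus at most
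\[
\Bigl(\frac{8enq}{5N}\Bigr)^{5N}\Bigl(\frac{48eD_Jq}{5N}\Bigr)^{5N}\le\Bigl(\frac{107D_Jq}{10N}\Bigr)^{10N},
\]
and $107D_J\le\alpha_J^{-6}$.

\emph{Step 3 (summation).} We have $|h_j|_n\le D_j^{-1/8}+\EE_n\mathbf 1_{A_j(f)}$. By Lemma~\ref{lem:thin}, $\EE\sup_f|h_j|_n\le C(D_j^{-1/8}+N/n)$. Since $\sum_jD_j^{-1/8}\le\eta$, summing over $j$ gives the claim.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lip}}

\begin{proof}[Proof of Lemma~\ref{lem:heat}]
Split $S_Df$ into the blocks $h=\sum_{B<\ell\le2B}e^{-\tau\lambda_\ell/d}f_\ell$, for $B=D,2D,4D,\dots$. For one block put $H=(\sqrt d\,h,\nabla h)$ and
\[
b=\frac{\tau\lambda_B}d\ge\frac{\tau B(B+d)}{2d}\ge\frac{\tau B}2 .
\]
Then $\|\nabla h\|_2\le e^{-b}$ and $\|H\|_2\le2e^{-b}$.

(i) The functions $H$ form a $(W,3B)$-family with $W=M(d+2B+1)$. For $z\in(0,1)$ we have $\binom{W+k}W\le z^{-k}(1-z)^{-W-1}$. Taking $z=e^{-\tau/12}$ gives
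\[
\tbinom{W+3Bs}W\le e^{bs/2}(24/\tau)^{W+1}.
\]
Let $X=\sup_f\#\{i:\|H(x_i)\|>2e^{-b/2}\}$. By Lemma~\ref{lem:tensor} with $\lambda=e^{b/2}$,
\[
\PP(X\ge s)\le e^{-bs/4}(24/\tau)^{W+1}\qquad\text{for integers }s\ge ne^{1-b/4}.
\]
Summing over $s\ge1$ and using $W/b\le CMd/(\tau B)$, we get
\[
\EE X\le ne^{1-b/4}+\frac4b\bigl((W+1)\log(24/\tau)+1\bigr)\le\frac{C(n+Md)}{\tau^2B}.
\]
Now $|H|_n\le2e^{-b/2}+X/n$ and $e^{-b/2}\le C/(\tau B)$. Sum over the blocks.

(ii) Write $B=td$ with $t\ge1$, so that $b\ge\tau dt^2$. The field $\nabla h$ has degree at most $2B+1$, and \eqref{eq:nik} gives $\|\nabla h\|_\infty\le\bigl(\sqrt{4et}\,e^{-\tau t^2}\bigr)^d$. For $t\ge C\tau^{-1/2}\log(e/\tau\beta)$, the base of this power is at most $\beta/(2t)$. The sum over the blocks is then at most $\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
\emph{Step 1 (a metric on vector fields).} Fix the $x_i$. We compare fields by random hyperplanes, as in \cite{GW}. Let $i$ be a uniform index and $\zeta$ a standard Gaussian vector in $\R^{d+1}$. Attach to a field $V$ the event $\{\inn{(V(x_i),1)}\zeta>0\}$. Let $\varrho(V,V')$ be the probability that exactly one of the two attached events occurs. It equals $1/\pi$ times the average angle between $(V(x_i),1)$ and $(V'(x_i),1)$.

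The angle between $(a,1)$ and $(a',1)$ is at most $\|a-a'\|$. If $\|a\|,\|a'\|\le1$, its sine is at least $\|a-a'\|/2$. Hence $\varrho(V,V')\le|V-V'|_n$ for all fields, and $\EE_n\|V-V'\|^2\le4\pi\varrho(V,V')$ for fields bounded by $1$.

\emph{Step 2 (entropy).} Let $\beta\in(0,1)$ and $l=\log(e/\tau\beta)$. Let $D$ be the least power of two with $\sup_{\FF_1}|\nabla S_Df|_n\le\beta$; it depends on the sample. By Lemma~\ref{lem:heat}(ii), $D\le Cd\tau^{-1/2}l$. By Lemma~\ref{lem:heat}(i) and Markov's inequality,
\[
\PP(D>2^k)\le\frac{C(1+Md/n)}{\tau^2\beta\,2^k},\qquad\text{so}\qquad\EE\log(2D+2)\le C\Lambda l .
\]
The functions $(i,\zeta)\mapsto\inn{(\nabla(Q_\tau f)_{\le D}(x_i),1)}\zeta$ form an $(M(d+D+1),D+1)$-family. Take the $\beta$-net of their positivity sets given by \eqref{eq:cover}. It partitions the fields $\nabla Q_\tau f$ into classes of $\varrho$-diameter at most $4\beta$. These fields are bounded by $1$, so each class has empirical $L^2$ diameter at most $8\sqrt\beta$. Let $\mathcal E(t)$ be the log covering number of $\{\nabla Q_\tau f:f\in\FF_1\}$ at radius $t$ in that norm. We have shown that
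\[
\EE\,\mathcal E(8\sqrt\beta)\le CMd\,\tau^{-1/2}\Lambda\,l^3 .
\]

\emph{Step 3 (chaining).} Given $x_i$, we have $\EE\,e^{\inn a{v_i}}\le e^{\|a\|^2/(2(d-1))}$. Dudley's integral and Jensen's inequality give
\[
\Gamma(\tau)\le\frac C{\sqrt{nd}}\int_0^2\sqrt{\EE\,\mathcal E(t)}\,dt\le C\tau^{-1/4}\log^{3/2}(e/\tau)\sqrt{\frac{M\Lambda}n},
\]
which implies the first claim.

\emph{Step 4 (from gradients to values).} Apply \eqref{eq:geo} to $h=Q_\tau f$ at every $x_i$, with a common angle $\Theta$, and move the supremum inside the expectation and the integral. For each $\theta$, the pairs $(x_i^\theta,-\xi_iv_i^\theta)$ have the joint law of the $(x_i,v_i)$. Hence
\[
\Rad\{Q_\tau f-A_\Theta Q_\tau f\}\le\EE\Theta\cdot\Gamma(\tau).
\]
With $A_\Theta=Q_\tau$ this bounds $\Rad\{Q_\tau f-Q_{2\tau}f\}$ by $C\tau^{1/6}\sqrt{M\Lambda/n}$. Sum this bound at the times $\tau/2,\tau/4,\dots$. The series telescopes to $f-Q_\tau f$ uniformly on $\FF_1$, because $\|f-Q_tf\|_\infty\le C\sqrt t$. This proves the first bound in \eqref{eq:rad}. Taking $A_\Theta h=\int h\,d\mu$ gives $\Rad\{Q_1f-f_0\}\le\pi\Gamma(1)$, and the second bound follows.
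\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Put $\tau=(\eta/\omega)^6$, $D=\lceil(\omega/\eta)^{13}\rceil$ and $Tf=(Q_\tau f)_{\le D}$. From $(1-e^{-t})^2\le t$ we get $\|f-Q_\tau f\|_2\le\omega\sqrt\tau$. Since $n\ge Md$, symmetrization, contraction and \eqref{eq:rad} give
\[
\EE\sup_f\EE_n|f-Q_\tau f|\le\omega\sqrt\tau+C\omega\tau^{1/6}\sqrt{Md/n}\le C\eta .
\]
Apply Lemma~\ref{lem:heat}(i) to $f/(\omega\sqrt d)$ and use $\min(1,\omega t)\le\omega\min(1,t)$. This gives $\EE\sup_f|Q_\tau f-Tf|_n\le C\omega/(\tau^2D)\le C\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $L$ be the claimed bound and $\FF=\{\clip f:f\in\RR,\ \Lip(f)\le L\}$. Since $|f-f_0|\le2L$, requiring $|f_0|\le1+2L$ does not change $\FF$. By contraction, \eqref{eq:rad} and \eqref{eq:n},
\[
\Rad(\FF)\le(1+2L)/\sqrt n+CL\sqrt{M\Lambda/n}\le\eps/8 .
\]
With $g$ and $z$ as in the proof of Theorem~\ref{thm:core}, put $Y=\sup_{\varphi\in\FF}\EE_n[z(\varphi-g)]$. Conditional symmetrization and contraction give $\EE Y\le2\Rad(\FF)\le\eps/4$. If $\EE_nz^2\ge\sigma^2-\eps/4$ and some $\varphi\in\FF$ fits, then expanding the square gives $Y\ge3\eps/8$. By the Hoeffding and bounded-differences inequalities, a fit has probability at most $2e^{-c\eps^2n}\le\delta$.
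\end{proof}

\subsection{Proofs for Section~\ref{sec:wide}}

\begin{proof}[Proof of Lemma~\ref{lem:jackson}]
The orthonormal polynomials $P_\ell$ of $\nu$ satisfy $sP_\ell=\alpha_{\ell+1}P_{\ell+1}+\alpha_\ell P_{\ell-1}$, where $\alpha_\ell>0$ and
\[
4\alpha_\ell^2=\frac{4\ell(\ell+d-3)}{(2\ell+d-2)(2\ell+d-4)}\ge1-\frac{d^2}{4\ell^2}.
\]
Let $k=\lfloor D/4\rfloor$, and let $P$ be $\sum_{\ell=k}^{2k}\sin(\pi(\ell-k)/k)P_\ell$, normalized in $L^2(\nu)$. The recurrence gives $\int sP^2d\nu\ge(1-d^2/4k^2)\cos(\pi/k)$.

Let $J_D$ have kernel $P(\inn x{x'})^2$. It is a multiplier of degree $D$. It also has the form $A_\Theta$ with $\EE(1-\cos\Theta)\le Cd^2/D^2$, so $\EE\Theta\le Cd/D$. The uniform bound follows. For any $\Theta$, \eqref{eq:geo} and Minkowski's inequality give
\[
\|f-A_\Theta f\|_q\le\EE\Theta\cdot\bigl(\EE|\inn{\nabla f(x)}v|^q\bigr)^{1/q}\le C\,\EE\Theta\,\sqrt{q/d}\,\|\nabla f\|_q ,
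\]
which proves the other two bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wide}]
\emph{Step 1 (bands).} Put $t_j=4^{(3/2)^j}$ and $D_j=\lceil dt_j\rceil$. Let $j_*$ be the first index with $t_{j_*}\ge ne^{nd}$, so that $j_*\le C\log(nd)$. Put $h_0=J_{D_0}f-f_0$ and $h_j=J_{D_j}f-J_{D_{j-1}}f$ for $j\ge1$. By Lemma~\ref{lem:jackson},
\[
\Bigl\|f-f_0-\sum_{j\le j_*}h_j\Bigr\|_\infty\le\frac Cn,\qquad\|h_j\|_q\le Ct_j^{-2/3}L\sqrt{q/d}\quad(2\le q\le p).
\]

\emph{Step 2 (order statistics).} Put $r_j=\lceil12Md(1+\log d/\log t_j)\rceil$. For $1\le s\le n$ let $k=\lceil r_j/s\rceil$ and $R=ks\ge\max(r_j,s)$. By \eqref{eq:form}, the product $\prod_{i\le s}h_j(x_i)^k$ has degree $R$ in the $M(D_j+1)$ coefficients and degree at most $D_jR$ in the $Md$ coordinates of the directions. These products therefore span a space of dimension at most
\[
\binom{M(D_j+1)+R}R\binom{Md+D_jR}{Md}\le(Ct_j)^R\cdot C^R(dt_j)^{Md}\le\bigl(Ct_j^{13/12}\bigr)^R .
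\]
Apply Lemma~\ref{lem:tensor} to the class $\{h_j^k\}$ with threshold $\lambda^k$, where $\lambda^2=C't_j^{7/6}(en/s)^{1/k}$ and $C'$ is a large constant. The exceptional event has probability at most $e^{-R}t_j^{-R/12}\le e^{-s}(dt_j)^{-Md}$. These probabilities sum, over $s$ and $j$, to at most $d^{-Md}\le e^{-n}$.

Work outside these events. If $s\ge4r_j/p$, then $2k\le p$. So for every $f\in\FF$ the $s$-th largest of the numbers $|h_j(x_i)|$ is at most
\[
\lambda\|h_j\|_{2k}\le Ct_j^{-1/12}L\sqrt{k(en/s)^{1/k}/d}\le Ct_j^{-1/12}L\sqrt{(M\log d)/s}.
\]
Here we used $ky^{1/k}\le k+y$ and $r_j+n\le CMd\log d$.

\emph{Step 3 (summation).} Bounding each smaller rank by $1$, we obtain
\[
|h_j|_n\le\frac{4r_j}{pn}+Ct_j^{-1/12}L\sqrt{\frac{M\log d}n}.
\]
Finally $\sum_{j\le j_*}r_j\le CMd\log(nd)$ and $\sum_jt_j^{-1/12}\le C$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:scope}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
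We construct $e^n$ well-separated networks with small Lipschitz constant, and then show that one of them correlates with the labels.

The hypotheses give $\log m\ge1/c_A$. By taking $c_A$ small we may therefore assume that $m$ and $d$ are large in terms of $A$. Put
\[
w=\lfloor m/3\rfloor\ge m/4,\qquad a=\lceil4A\rceil+4,\qquad k=\bigl\lceil\max(8a,40^4)\,e^{32n/(md)}\bigr\rceil .
\]
For small $c_A$ we have $k\le\min(d,w)$.

\emph{Step 1 (the profile).} Let $\chi(s)=\relu(s)-2\relu(s-\frac12)+\relu(s-1)$ and $\phi(s)=\eta^{-1/2}\chi(s\sqrt d/\eta)$, with $\eta\in(0,1)$. On $I=[0,d^{-1/2}]$ the density of $\nu$ is comparable to $\sqrt d$. So, in $L^q(\nu)$,
\[
\|\phi\|_1\le C\sqrt\eta,\qquad c\le\|\phi\|_2\le C,\qquad\|\phi\|_4^4\le C/\eta .
\]
A polynomial $P$ of degree at most $k$ satisfies $\int(1-s^2)P'^2d\nu\le\lambda_k\|P\|_2^2$, and hence
\[
\sup_IP^2\le\frac2{|I|}\int_IP^2\,ds+2|I|\int_IP'^2\,ds\le Ck\|P\|_2^2 .
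\]
The projection of $\phi$ onto these polynomials thus has norm at most $C\sqrt{\eta k}$. Fix $\eta=c/k$ with $c$ small. Let $\Phi_u$ be the part of $\phi(\inn u\cdot)$ in degrees above $k$. Then $\kappa:=\|\Phi_u\|_2^2\ge c$.

By the Funk--Hecke formula, $\inn{\Phi_u}{\Phi_{u'}}/\kappa$ is an average of the numbers $Z_\ell(s)$, $\ell>k$, where $s=\inn u{u'}$. Laplace's formula \cite{AH} states that $Z_\ell(s)=\EE(s+\mathrm i\sqrt{1-s^2}\,\zeta)^\ell$, where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. We have $\zeta^2\le d^{-1/2}$ except with probability $2e^{-c\sqrt d}$, and then $s^2+(1-s^2)\zeta^2\le\max(|s|,2d^{-1/2})$. Therefore
\begin{equation}\label{eq:ker}
|\inn{\Phi_u}{\Phi_{u'}}|\le\kappa\Bigl(|\inn u{u'}|^{k/2}+\frac1{100w}\Bigr).
\end{equation}

\emph{Step 2 (random networks).} Let $f=w^{-1/2}\sum_{j\le w}\xi_j\phi(\inn{u_j}\cdot)\in\NN_m$, with independent uniform directions $u_j$ and signs $\xi_j$. Call $f$ \emph{good} if
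\[
\max_{j\ne l}|\inn{u_j}{u_l}|\le d^{-1/4},\qquad\|f\|_4\le B,\qquad\Lip_{\R^d}(f)\le B\sqrt d\,k^{3/2}.
\]
We claim that $f$ is good with probability at least $\frac12$, for a large absolute constant $B$. The first condition fails with probability at most $2w^2e^{-\sqrt d/2}$. For the second, $\EE\|f\|_4^4\le3\|\phi\|_2^4+\|\phi\|_4^4/w\le C$. For the third, $\Lip_{\R^d}(f)\le4\sqrt{d/w}\,\eta^{-3/2}X$, where
\[
X=\sup_{H}\Bigl\|\sum_j\xi_ju_j\mathbf 1_H(u_j)\Bigr\|
\]
and $H$ ranges over half-spaces. By Markov's inequality it suffices to show $\EE X\le C\sqrt w$.

The matrix $U$ with rows $u_j$ has $\EE\|U\|_{\rm op}\le C(1+\sqrt{w/d})$ \cite[Theorem~4.6.1]{Ver}. If $w\le d$, use $X\le\|U\|_{\rm op}\sqrt w$. If $w>d$, fix $U$ and a unit vector $v$. Half-spaces have VC dimension $d+1$. Dudley's integral, with weights proportional to $\inn{u_j}v^2$, bounds the mean of $\sup_H\sum_j\xi_j\inn{u_j}v\mathbf 1_H(u_j)$ by $C\|Uv\|\sqrt d$. By bounded differences, this supremum is sub-Gaussian about its mean with parameter $\|Uv\|$. Maximizing over a $\frac12$-net of at most $5^d$ vectors $v$ gives $\EE X\le C\sqrt d\,\EE\|U\|_{\rm op}\le C\sqrt w$.

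\emph{Step 3 (packing).} Let $f'$ be good, with directions $u_l'$. The Gram matrix of the tensors $(u_l')^{\otimes a}$ has norm at most $1+wd^{-a/4}\le1.01$. So $\sum_l\inn u{u_l'}^{2a}\le1.01$ for every unit vector $u$. Since $k/2-2a\ge k/4$, \eqref{eq:ker} gives
\[
\sum_l|\inn{\Phi_u}{\Phi_{u_l'}}|\le\kappa\bigl(1.01\max_l|\inn u{u_l'}|^{k/4}+0.01\bigr).
\]
Call $u$ \emph{near} $f'$ if $\max_l|\inn u{u_l'}|>1-20/k$. The right side is always at most $1.02\kappa$, and it is at most $0.02\kappa$ if $u$ is not near $f'$.

Suppose $f$ is good and at most half of its directions are near $f'$. Then the parts of $f$ and $f'$ in degrees above $k$ have inner product at most $0.53\kappa$. By \eqref{eq:ker}, each has squared norm at least $0.98\kappa$. Hence $\|f-f'\|_2^2\ge0.9\kappa\ge b^2$ for an absolute $b>0$.

A uniform direction is near $f'$ with probability at most $w(40/k)^{(d-1)/2}\le k^{-d/4}/4$. So more than half of the directions of a random $f$ are near $f'$ with probability at most
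\[
2^w(k^{-d/4}/4)^{w/2}=k^{-wd/8}\le e^{-n}/2 .
\]
Choosing greedily, we obtain at least $e^n$ good networks at pairwise $L^2$ distance at least $b$. They do not depend on the data.

\emph{Step 4 (fitting).} Let $\tilde f$ be $f$ truncated to $[-R,R]$, with $R=4B^2/b$. Then $\|f-\tilde f\|_2\le b/4$, so the truncations are $b/2$-separated. Keep $\lceil e^{cn}\rceil$ of the networks, with $c$ small. By Hoeffding's inequality and a union bound, $\EE_n(\tilde f-\tilde f')^2\ge b^2/8$ for all kept pairs, except with probability $Ce^{-cn}$. Chebyshev's inequality gives $\PP(\EE_nf^2>2B^2)\le1/n$ for each $f$. So with probability at least $1-2/n$, at least half of the kept networks have $\EE_nf^2\le2B^2$. Call this set $\GG$, and condition on such $x_i$.

Talagrand's minoration \cite{Tal} states the following. If $q$ vectors $t\in\R^n$ are pairwise $\alpha$-separated in $\ell^2$ and bounded by $R$ in $\ell^\infty$, then $\EE\max_t\sum_iy_it_i\ge c\min(\alpha\sqrt{\log q},\alpha^2/R)$. With the contraction principle it gives
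\[
\EE_y\max_{f\in\GG}\EE_n[yf]\ge\EE_y\max_{f\in\GG}\EE_n[y\tilde f]\ge2\gamma
\]
for an absolute $\gamma\in(0,1)$. By the Efron--Stein inequality, the first maximum has variance at most $4B^2/n$. So, except with probability $C/n$, some $f\in\GG$ has $\EE_n[yf]\ge\gamma$. The network $\gamma f/(2B^2)$ then has mean squared error at most $1-\gamma^2/(2B^2)=:1-\eps_0$. Its Lipschitz constant is at most $C\sqrt d\,k^{3/2}\le C_A\sqrt d\,e^{48n/(md)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:p}]
Condition on the labels. Split the indices into at most $m$ groups of constant label and of size at most $k=\lceil2n/m\rceil\le3n/m\le3d/(C\log n)$. Except with probability $2me^{-cd}$, the Gram matrix of every group has least eigenvalue at least $\frac12$ (see \cite[Section~3.1]{BLN}). For each group, the minimum-norm solution $w$ of the equations $\inn w{x_i}=1$ then has $\|w\|^2\le2k$.

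Let $f$ be the sum of the units $\pm2\relu(\inn wx-\frac12)$, each signed by the label of its group. Each unit is supported on a cap of measure at most $e^{-d/(16k)}$, and this cap is independent of the points outside the group. So $f$ interpolates, except with further probability $nme^{-d/(16k)}$. The two failure probabilities total at most $1/n$ for large $C$. Finally $\Lip(f)\le2m\sqrt{2k}\le5n$, and
\[
\|\nabla f\|_p\le2m\sqrt{2k}\,e^{-d/(16kp)}\le5n\,e^{-md/(48np)}.\qedhere
\]
\end{proof}

\end{document}
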